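# The Terminal Spectrum of Muon's Moment: A Sharp Rank Law and a Persistent Newton–Schulz Error at Generic Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank optimizers and exact-SVD variants of Muon are motivated by two claims: the first moment loses rank during training, and Newton–Schulz iterations are inaccurate on it. The existing arguments for rank loss analyze plain gradient descent. We determine the spectrum that Muon itself produces. We consider one $m\times n$ layer with $m\ge n\ge2$, exact gradients, and a sufficiently large number $q$ of classical Newton–Schulz steps. The iterates approach a minimizer whose Hessian is generic among those of nullity $\nu$. We prove that from almost every initialization, with no injected noise, the normalized moment converges to a matrix whose numerical rank $k$ satisfies

$$k(k+1)/2\;\le\;\nu+1\;\le\;k(m+n-k).$$

Every $k\le n$ in this range occurs for an open set of Hessians and initializations. The remaining singular values settle at $\Theta(a^{-q})$, where $a$ is the slope of the Newton–Schulz polynomial at zero. Consequently, if $\nu+1<n(n+1)/2$, the orthogonalization error stays bounded away from zero however large $q$ is. The results hold at Morse–Bott minimizers of smooth losses in the small-learning-rate limit. On convex quadratics they also hold at a fixed small step size scaled by the norm of the moment.

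## 1 Introduction

Memory-efficient optimizers such as GaLore [2] and AdaRankGrad [3] store their state in a low-dimensional subspace, on the premise that gradients become nearly low-rank. SUMO [1] carries this premise over to Muon [4]. It argues that the moment tends to rank one, that Newton–Schulz iterations fail on such ill-conditioned matrices, and that one should therefore use an exact SVD in a small subspace.

This argument leaves a feedback loop unexamined. The moment depends on the trajectory, and the trajectory depends on the orthogonalizer. The rank-loss lemma of [1] is derived for plain gradient steps, while its bound on the Newton–Schulz error takes the condition number as given. Neither says which spectrum Muon generates, or whether adding Newton–Schulz steps eventually makes the error small along the resulting trajectory.

In this paper we answer both questions for the terminal phase of training, in the setting stated in the abstract. We first observe that gradient descent typically does not lower the rank. We then show that Muon does, to an extent governed by the nullity $\nu$ of the Hessian. At a generic nondegenerate minimizer the numerical rank is one. For square layers it is $o(n)$ exactly when $\nu=o(n^2)$, so generic overparameterization works against low rank.

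We also find the limits of the small singular values. They move to the scale on which the Newton–Schulz map is inaccurate. Each additional step multiplies the terminal condition number by about $a$, and the error does not vanish. Table 1 summarizes the picture.

**Table 1.** Terminal behavior for generic Hessians, almost every initialization and large $q$.

| Update | Nullity | Numerical rank | Condition number | Newton–Schulz error |
|---|---|---|---|---|
| Gradient descent | any | $n$ | set by the Hessian | not applicable |
| Muon | $\nu\le1$ | $1$ | $\Theta(a^q)$ | $\Theta(1)$ |
| Muon | $\nu+1<n(n+1)/2$ | $k<n$, in range (4) | $\Theta(a^q)$ | $\Theta(1)$ |

## 2 Related Work

**Low-rank gradients.** The analyses in [1–3] use reversible layers, whose gradient has the form $\sum_i(A_i-B_iWC_i)$ with positive semidefinite $B_i,C_i$. Under gradient descent the gradient aligns with the slowest eigenmatrix of the Hessian. A rank-one conclusion therefore requires that eigenmatrix to have rank one.

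**Inexact orthogonalization.** Convergence bounds in terms of the orthogonalization error appear in [1, 5, 6]. Kim and Oh [6] obtain a factor that approaches one doubly exponentially in $q$. Such estimates treat the conditioning of the moment as an input, whereas we compute it as an output.

**Muon on quadratics.** Gonon, Muşat and Boumal [7] and Shulgin et al. [8] show that finite Newton–Schulz can outperform the exact polar factor. The latter work identifies slow behavior near rank deficiency. Zaika and Shumaylov [9] examine flat directions at full-rank critical points of the spectral geometry. These works do not, to our knowledge, identify the limiting rank or the limiting tail.

**Asymptotic profiles and saddle avoidance.** Bungert and Burger [10] prove that asymptotic profiles of homogeneous gradient flows are nonlinear eigenvectors. Our profiles are their eigenvectors for the nuclear norm. We use the stable-manifold argument of Lee et al. [11]. For nonsmooth problems, saddle avoidance is known for subgradient methods with injected noise [12]. Muon's Frobenius normalization destroys the gradient-flow structure, so we must first construct a Lyapunov function.

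**Rank bounds in semidefinite programming.** Our range for $k$ is the nuclear-norm analogue of the Barvinok–Pataki range [13, 14]. Our genericity conditions parallel those of Alizadeh, Haeberly and Overton [15]. The dimension counts come from that literature. What is new is that Muon's dynamics select this range.

## 3 Method and Main Results

Throughout, $m\ge n\ge2$. We write $|\cdot|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the spectral and nuclear norms, and $\sigma_1\ge\dots\ge\sigma_n$ for singular values. A Hessian $H$ is a positive semidefinite operator on $\mathbb R^{m\times n}$ of nullity $\nu$ and rank $N=mn-\nu\ge2$. We factor it as $H=BB^\top$ with $B\in\mathbb R^{mn\times N}$.

Let $\mathcal S$ be the linear span of the operators $W\mapsto bb^\top Wcc^\top$. The Hessians of reversible layers form a convex cone with nonempty interior in $\mathcal S$. All proofs are in Appendix A.

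### 3.1 Theoretical motivation: rank loss must come from the optimizer

**Lemma 3.1 (Gradient descent keeps the rank).** Run gradient descent with a small step on a convex quadratic, from almost every initialization.

(a) For almost every $B$, the normalized gradient converges to a matrix of rank $n$.

(b) For $m=n$, there is an open set of positive definite reversible Hessians for which the limit is as close as desired to $\pm I/\sqrt n$.

The same limits hold for an exponential moving average of the gradients when the step is small enough.

Thus Lemma 3.1 of [1] does not hold for all reversible layers. Rank loss under Muon has another source. Idealized Muon decreases the ratio $\|\nabla f\|_*/\sqrt{f-f_{\min}}$ on a quadratic. At a rank-$k$ matrix $U\Sigma V^\top$, the nuclear norm is affine along the $k(k+1)/2$ directions $UXV^\top$ with $X$ symmetric. If two independent such directions lie in the range of $H$, the ratio cannot have a local minimum there.

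### 3.2 Method

Fix an integer $j\ge1$ and let

$$p(t)=a\int_0^t(1-s^2)^j\,ds,\qquad p(1)=1.$$

These are the classical Newton–Schulz polynomials. The cubic has $a=3/2$ and the quintic has $a=15/8$. Let $\varphi_q$ be the $q$-fold composition of $p$, and let $\Phi_q$ apply $\varphi_q$ to singular values. Muon with momentum $\beta\in[0,1)$ is

$$M_0=\nabla f(W_0),\qquad W_{t+1}=W_t-\eta_t\,\Phi_q\!\left(\frac{M_t}{|M_t|}\right),\qquad M_{t+1}=\beta M_t+(1-\beta)\nabla f(W_{t+1}).\tag{1}$$

Its small-learning-rate limit is the flow

$$\dot W=-\Phi_q\big(\nabla f(W)/|\nabla f(W)|\big),\tag{2}$$

defined on a maximal interval $[0,T)$ on which $\nabla f\neq0$.

Let $P$ be singular-value soft thresholding at level one. The map $w\mapsto(P(w),\,w-P(w))$ is the Minty parametrization of the graph of $\partial\|\cdot\|_*$.

**Definition 3.2 (Profiles and regular Hessians).** A *profile* of $H$ is a pair $(G,Z)$ with $|G|=1$, $Z\in\partial\|G\|_*$, and $HZ=\lambda G$ for some $\lambda>0$. Equivalently, $w=G+Z$ and $\lambda>0$ form a zero of

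$$F(w,\lambda)=\Big(H\big(w-P(w)\big)-\lambda P(w),\ \ |P(w)|^2-1\Big).\tag{3}$$

We call $H$ *regular* if, at every profile, $w$ has no singular value equal to $0$ or $1$ and $DF(w,\lambda)$ is invertible.

For a profile with $\operatorname{rank}G=k$, write $z_i=\sigma_i(Z)$. Then $z_1=\dots=z_k=1$.

**Lemma 3.3 (Almost every Hessian is regular).**

(a) A regular Hessian has finitely many profiles, and their matrices $G$ are distinct. Regularity is an open condition among Hessians of nullity $\nu$.

(b) $BB^\top$ is regular for almost every $B$. Almost every positive definite element of $\mathcal S$ is regular.

(c) Let $\mathcal K$ be a compact set of regular Hessians of nullity $\nu$. There is $c_0>0$ such that all their profiles satisfy $\sigma_k(G)\ge c_0$ and $c_0\le z_i\le1-c_0$ for $i>k$. They also satisfy $\nu+1\le k(m+n-k)$.

### 3.3 Main results

The tail of the spectrum is described by the Koenigs function $\Lambda(z)=\lim_{q\to\infty}a^q\varphi_q^{-1}(z)$. On $[0,1)$ it is continuous and nondecreasing, with $\Lambda(z)\ge z$ (Lemma A.1).

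**Definition 3.4 (Terminal matrix).** Given $q$ and $H$, a unit matrix $\bar u$ is *$\delta$-terminal of rank $k$* if $H$ has a profile $(G,Z)$ with $\operatorname{rank}G=k$ such that

$$\frac{k(k+1)}2\le\nu+1\le k(m+n-k),\tag{4}$$

$$|\bar u-G|+|\Phi_q(\bar u)-Z|\le\delta,\qquad\big|a^q\sigma_i(\bar u)-\Lambda(z_i)\big|\le\delta\quad(k<i\le n).\tag{5}$$

For $\delta\le c_0/2$, such a matrix has $k$ singular values of order one and $n-k$ of order $a^{-q}$.

A local minimizer is *Morse–Bott* if the nearby critical points form a smooth manifold whose dimension is the nullity of the Hessian. This includes nondegenerate minimizers, and interpolating solutions of least-squares problems with a surjective Jacobian.

**Theorem 3.5 (Terminal spectrum of Muon).** Let $\mathcal K$ be a compact set of regular Hessians of nullity $\nu$, and let $\delta>0$. There is $q_0=q_0(\mathcal K,\delta)$ such that the following holds for every $q\ge q_0$, every $C^\infty$ loss $f$, and almost every $W_0$.

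Suppose the solution of (2) converges to a Morse–Bott minimizer with Hessian $H\in\mathcal K$. Then $T<\infty$, and $\nabla f/|\nabla f|$ converges to a $\delta$-terminal matrix $\bar u$ of $H$.

Moreover, for each $\varepsilon>0$ there is $\tau_1<T$ with the following property. For every $\tau_2\in(\tau_1,T)$, every $\beta\in[0,1)$, and every sufficiently small constant learning rate $\eta$, the iterates (1) satisfy

$$\big|M_t/|M_t|-\bar u\big|\le\varepsilon\qquad\text{whenever }\tau_1\le\eta t\le\tau_2.$$

On quadratics no limit in the step size is needed.

**Theorem 3.6 (Fixed step size).** Let $f$ be a convex quadratic that attains its minimum, with Hessian $H\in\mathcal K$. Let $q\ge q_0(\mathcal K,\delta)$ and $\beta\in[0,1)$. There is $\gamma_0>0$ such that, for every $\gamma\in(0,\gamma_0]$ and almost every $W_0$, the iteration (1) with $\eta_t=\gamma|M_t|$ converges linearly to a minimizer. Furthermore, $M_t/|M_t|$ converges geometrically to a $\delta$-terminal matrix.

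**Theorem 3.7 (The rank law is sharp).** Let $1\le k\le n$ satisfy (4). There is a nonempty open set of regular Hessians of nullity $\nu$ with the following property. For each of them and all large $q$, a nonempty open set of initializations of the quadratic loss leads to a terminal matrix of rank $k$. This holds for the flow (2), and for the iteration of Theorem 3.6 with small $\gamma$.

**Corollary 3.8 (The Newton–Schulz error persists).** Suppose $\nu+1<n(n+1)/2$ and $\delta\le c_0/2$. Then the limit $\bar u$ in Theorems 3.5 and 3.6 has full rank and satisfies

$$\frac{\sigma_1(\bar u)}{\sigma_n(\bar u)}=\Theta(a^q),\qquad\big\|\Phi_q(\bar u)-\operatorname{polar}(\bar u)\big\|_2\ge\frac{c_0}2,$$

with constants independent of $q$. If $\nu=0$ and $H$ has condition number $\kappa$, then also

$$\big\|\Phi_q(\bar u)-\operatorname{polar}(\bar u)\big\|_2\ge1-\frac{\kappa-1}{2\sqrt{\kappa(n-1)}}-\delta.\tag{6}$$

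**Remark 3.9 (Small-error assumptions).** The convergence bound for Muon in [1] requires a Frobenius orthogonalization error below $1/4$ at every step. If $H$ is regular and positive definite with $\kappa\le n-1$, then (6) gives an error of at least $1/2-\delta$. That requirement thus fails on almost every trajectory covered by our theorems, for all large $q$.

**Remark 3.10 (The error need not slow the terminal phase).** In Theorem 3.5, $\sqrt{2(f-f_{\min})}$ decreases at the terminal speed $\langle\Phi_q(\bar u),\bar u\rangle/\langle\bar u,H^+\bar u\rangle^{1/2}$, as the proof shows. By (5), this differs by $O(\delta)$ from $\|G\|_*/\langle G,H^+G\rangle^{1/2}$. The latter is the speed of the self-similar solution $\dot W=-Z$ of the exact flow $\dot W\in-\partial\|\nabla f\|_*$ on the quadratic model.

## 4 Examples

We report no numerical experiments. Table 2 evaluates (4) for a $1024\times1024$ layer.

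**Table 2.** Attainable terminal ranks.

| Nullity $\nu$ | $0$ | $10^3$ | $10^4$ | $10^5$ | $2^{19}$ |
|---|---|---|---|---|---|
| Rank $k$ | 1 | 1–44 | 5–140 | 51–446 | 300–1023 |

For square layers, (4) gives $(\nu+1)/(2n)\le k\le\sqrt{2\nu+2}$. For $\nu\le1$, the relative rank-one error $1-\sigma_1(\bar u)^2$ studied in [1] is $\Theta(a^{-2q})$. It is small, but it does not tend to zero during training.

## 5 Discussion

At generic minima, the low numerical rank of the moment is produced by orthogonalization and limited by the nullity of the Hessian. The same mechanism keeps the small singular values where Newton–Schulz cannot resolve them. This gives the two motivating claims of [1] a precise form for Muon's own dynamics.

Our results concern one matrix block, exact gradients and the terminal phase. The thresholds $q_0$ and $\gamma_0$ are not explicit. We do not cover non-regular Hessians, or the tuned non-monotone five-step polynomial of [4]. We also do not prove the statement for exact SVD, whose flow can merge trajectories. It would be interesting to determine which rank in (4) is typical for a given random ensemble.

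## Appendix A Proofs of Section 3

### A.1 Proof of Lemma 3.1

The gradients satisfy $G_t=(\mathrm{Id}-\eta H)^tG_0$. Suppose the smallest positive eigenvalue $\lambda$ of $H$ is simple and $\eta$ is small. For almost every initialization, $G_t$ aligns with the corresponding eigenmatrix. So does its moving average, provided $\beta<1-\eta\lambda$.

For Gaussian $B$, this eigenvalue is almost surely simple and its eigenmatrix is uniformly distributed on the sphere. This proves (a).

For (b), take

$$2f(W)=\sum_{i,j}(e_i^\top We_j)^2+\sum_{i\ne j}(e_i^\top We_j)^2+\sum_{i<j}\big((e_i+e_j)^\top W(e_i-e_j)\big)^2.$$

The Hessian is reversible. The first sum is $|W|^2$, and the other two vanish together exactly on multiples of $I$. So the smallest eigenvalue is simple, with eigenmatrix $I$. This eigenmatrix varies continuously with the Hessian, and the interior of the reversible cone is dense in the cone. ∎

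### A.2 Proof of Lemma 3.3

**(a), (c).** At a profile, $G\in\operatorname{range}H$ and $\lambda=\|G\|_*/\langle G,H^+G\rangle$. Hence the triples $(G,Z,\lambda)$ form a compact set as $H$ ranges over a compact set of fixed rank. Invertibility of $DF$ makes the profiles of a regular $H$ isolated, so there are finitely many. Two profiles with the same $G$ would have the same $\lambda$ and would be joined by a segment of profiles, which is impossible.

Profiles of nearby Hessians accumulate only at profiles of $H$, where the conditions of Definition 3.2 are open. This gives openness. The singular values of $w$ are $1+\sigma_i(G)$ for $i\le k$ and $z_i$ for $i>k$. Compactness therefore gives $c_0$.

Let $\mathcal T$ be the tangent space at $G$ to the rank-$k$ matrices. It has dimension $k(m+n-k)$. If $Y\in\mathcal T^\perp$, then $P(w+sY)=P(w)$ for small $s$, because $z_i<1$ for $i>k$. Thus $DF[Y,0]=(HY,0)$, and invertibility gives $\mathcal T^\perp\cap\ker H=\{0\}$.

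So $\mathcal T+\operatorname{range}H$ is the whole space. Both summands contain $G$, so $k(m+n-k)+N-1\ge mn$. This is the stated inequality.

**(b).** Let $\Sigma=\{w:|P(w)|=1\}$, and let $\Sigma_0$ be its subset on which no singular value is $0$ or $1$. Then $\Sigma_0$ is a smooth hypersurface, since $\nabla|P|^2=2P\ne0$ there.

The set $\Sigma\setminus\Sigma_0$ is semialgebraic of dimension at most $mn-2$. Indeed, its singular-value vectors form a set of dimension at most $n-2$, and the matrices with given singular values form a set of dimension at most $mn-n$. Partition $\Sigma\setminus\Sigma_0$ into finitely many $C^1$ manifolds on which $P$ is $C^1$.

We claim that at each zero of (3) with $\lambda>0$, the derivative of $HZ$ with respect to the parameter of $H$ is onto. Suppose $Y$ is orthogonal to its image.

- For $H=BB^\top$, put $\zeta=B^\top Z$, which is nonzero. Orthogonality says $Y\zeta^\top+Z(B^\top Y)^\top=0$. Multiplying by $\zeta$ shows that $Y=cZ$ for a scalar $c$. Then $2cZ\zeta^\top=0$, so $Y=0$.
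- For $H\in\mathcal S$, orthogonality says $(b^\top Yc)(b^\top Zc)=0$ for all vectors $b,c$. The second polynomial is nonzero, so $Y=0$.

By parametric transversality, for almost every parameter, $0$ is a regular value of the first component of $F$ on each manifold times $(0,\infty)$. The manifolds in $\Sigma\setminus\Sigma_0$ give fewer than $mn$ unknowns for $mn$ equations, so they carry no zeros. On $\Sigma_0$, regularity of the value is equivalent to invertibility of $DF$. ∎

### A.3 The Newton–Schulz map

On $[0,1]$, the function $\varphi_q$ is increasing and concave, with $\varphi_q(t)\ge t$ and $\varphi_q'(1)=0$. Also $\varphi_q(t)\to1$ for each $t>0$. By concavity, $t\varphi_q'(t)\le1$, and $\varphi_q'\to0$ locally uniformly on $(0,1]$.

Put $\psi_q(t)=\int_0^t\varphi_q$. For $|u|=1$, define

$$\Psi_q(u)=\sum_i\psi_q(\sigma_i(u)),\qquad h_q(u)=\langle\Phi_q(u),u\rangle-\Psi_q(u).$$

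The function $\Psi_q$ is a polynomial in $u$ with gradient $\Phi_q$. To define the resolvent $P_q=(\mathrm{Id}+\Phi_q)^{-1}$, extend $\varphi_q$ by $1$ on $[1,\infty)$ and then to an odd $C^1$ function.

**Lemma A.1.** As $q\to\infty$:

(i) $P_q\to P$ locally uniformly, and in $C^1$ near any $w$ with no singular value equal to $1$.

(ii) On the unit sphere, $\Psi_q\to\|\cdot\|_*$ and $h_q\to0$ uniformly. Moreover, $|h_q(u)-h_q(u')|\le o(1)|w-w'|$, where $w=u+\Phi_q(u)$ and $w'=u'+\Phi_q(u')$.

(iii) $a^q\varphi_q^{-1}$ converges locally uniformly on $[0,1)$ to a continuous nondecreasing function $\Lambda$ with $\Lambda(z)\ge z$.

*Proof.* (i) The scalar function $r_q=(\mathrm{id}+\varphi_q)^{-1}$ is convex on $[0,\infty)$ and converges pointwise to $(\omega-1)_+$. So it converges locally uniformly, and its derivative converges locally uniformly away from $1$.

The matrix $P_q(w)$ is the off-diagonal block of $r_q$ applied to the symmetric dilation of $w$. By the Daleckii–Krein formula [16, Ch. V], its derivative is a Hadamard product, in an eigenbasis, with the divided differences of $r_q$ at the eigenvalues. These converge locally uniformly when the eigenvalues avoid $\pm1$.

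(ii) For $\sigma\in[0,1]$, both $\sigma-\psi_q(\sigma)$ and $\sigma\varphi_q(\sigma)-\psi_q(\sigma)$ lie between $0$ and $\int_0^1(1-\varphi_q)$, which tends to zero. The derivative of the second expression with respect to $\omega=\sigma+\varphi_q(\sigma)$ is

$$\frac{\sigma\varphi_q'(\sigma)}{1+\varphi_q'(\sigma)}\le\min\{\sigma,\varphi_q'(\sigma)\}.$$

This tends to zero uniformly. Now use that singular values are Lipschitz functions of $w$.

(iii) On $[0,z_0]$ with $z_0<1$, the iterates of $p^{-1}$ tend to zero at a uniform geometric rate. Also $1\le ap^{-1}(t)/t=1+O(t^2)$. The product of these ratios along the orbit therefore converges uniformly. ∎

### A.4 A Lyapunov function on the sphere

Fix $B$ and $q$. For a unit vector $x\in\mathbb R^N$, set

$$s=|Bx|,\qquad u=\frac{Bx}{s},\qquad\mu=\langle B^\top\Phi_q(u),x\rangle,\qquad v(x)=B^\top\Phi_q(u)-\mu x.$$

Then $v$ is a smooth tangent vector field, and $\mu=s\langle\Phi_q(u),u\rangle\ge s$. At a zero $\bar x$ of $v$, write $L=Dv(\bar x)$ for the linearization on the tangent space.

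**Proposition A.2.** Given $\mathcal K$ and $\delta$, there is $q_0$ such that the following holds for $q\ge q_0$ and $BB^\top\in\mathcal K$.

(a) The field $v$ has finitely many zeros. At each of them $L$ is invertible, and $\bar u=u(\bar x)$ satisfies (5) for a profile of $BB^\top$.

(b) There is a smooth function $E$ on the sphere with

$$|\operatorname{grad}E-v|\le\tfrac12|v|,\qquad\big|E(x)-\|Bx\|_*\big|\le\delta.$$

(c) If the profile in (a) has $k(k+1)/2>\nu+1$, then $S=\operatorname{Hess}E(\bar x)$ has a negative eigenvalue.

*Proof.* By compactness, it suffices to prove the claims for large $q$ along any sequence with $q\to\infty$ and $B_q\to B$, where $H=BB^\top$ is regular. Let $(G_i,Z_i)$ be the profiles of $H$, with corresponding zeros $(w_i,\lambda_i)$ of $F$. By the implicit function theorem, each is a limit of profiles of $H_q=B_qB_q^\top$ of the same rank.

*Step 1: the zeros.* Define $F_q$ by (3), with $H_q,P_q$ in place of $H,P$. For a point $x$, put $w=u+\Phi_q(u)$ and $\lambda=\mu s$. Then

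$$F_q(w,\lambda)=(B_qv(x),\,0).\tag{7}$$

Conversely, a zero of $F_q$ with $\lambda>0$ has $u=P_q(w)\in\operatorname{range}B_q$. It gives a zero $x=B_q^+u/|B_q^+u|$ of $v$.

By Lemma A.1(i), $F_q\to F$ in $C^1$ near $(w_i,\lambda_i)$. Choose small fixed balls $\mathcal N_i$ around these points. For large $q$, the map $F_q$ has exactly one zero $(w_{i,q},\lambda_{i,q})$ in $\mathcal N_i$, and this zero converges to $(w_i,\lambda_i)$. Moreover, $F_q$ is bi-Lipschitz on $\mathcal N_i$ uniformly in $q$. By (7),

$$|v(x)|\ge c\,|w-w_{i,q}|\qquad\text{if }(w,\lambda)\in\mathcal N_i.\tag{8}$$

We also have

$$|v(x)|\ge c\qquad\text{if }(w,\lambda)\notin\textstyle\bigcup_i\mathcal N_i.\tag{9}$$

To see this, suppose $v(x_q)\to0$. Along a subsequence, $(u,\Phi_q(u),\lambda)$ converges to some $(G,Z,\lambda)$ with $\lambda>0$, $\|Z\|_2\le1$ and $HZ=\lambda G$. Lemma A.1(ii) gives $\langle Z,G\rangle=\|G\|_*$. So the limit is a profile, which proves (9).

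Since $P_q$ is 1-Lipschitz, (8) implies $|v(x)|\ge c'|x-\bar x|$ near each zero. Hence $L$ is invertible. At the $i$-th zero, $\bar u\to G_i$ and $\Phi_q(\bar u)\to Z_i$. The identity $\sigma_l(\bar u)=\varphi_q^{-1}\big(\sigma_l(\Phi_q(\bar u))\big)$ and Lemma A.1(iii) now give (5). This proves (a).

*Step 2: the Lyapunov function.* Choose fixed smooth functions $\chi_i$ with disjoint supports, each equal to one near $G_i$. Take the balls $\mathcal N_i$ small enough that, for large $q$, $\chi_i=1$ near $P_q(w)$ whenever $(w,\lambda)\in\mathcal N_i$. Let $h_{i,q}$ be the value of $h_q$ at the $i$-th zero, and define

$$\bar h=\sum_ih_{i,q}\chi_i,\qquad E(x)=s\,\big(\Psi_q(u)+\bar h(u)\big).$$

Lemma A.1(ii) gives $E\to\|Bx\|_*$ uniformly. Let $\Pi_x$ be the projection onto $x^\perp$. Differentiating $E$ yields

$$\operatorname{grad}E-v=\Pi_xB_q^\top\Big[(\bar h-h_q)\,u+\nabla\bar h-\langle\nabla\bar h,u\rangle u\Big].$$

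If $(w,\lambda)\in\mathcal N_i$, then $\nabla\bar h=0$, and Lemma A.1(ii) with (8) gives

$$|\bar h-h_q|=|h_{i,q}-h_q|\le o(1)|w-w_{i,q}|\le o(1)|v|.$$

Outside these balls, the bracket is $o(1)$ and (9) applies. In both cases,

$$|\operatorname{grad}E-v|\le o(1)|v|.\tag{10}$$

This proves (b). Linearizing (10) at a zero gives

$$|S\xi-L\xi|\le o(1)|L\xi|\qquad\text{for all tangent }\xi.\tag{11}$$

*Step 3: instability at high rank.* Let $U,V$ contain the top $k$ singular vectors of $\bar u$. The space $\{UXV^\top:X=X^\top\}$ has dimension $k(k+1)/2\ge\nu+2$. It therefore meets $\operatorname{range}B_q$ in dimension at least two. Choose a unit vector $\xi\perp\bar x$ such that $D=B_q\xi$ lies in this space.

The top $k$ singular values of $\bar u$ stay bounded away from zero. The divided differences of $\varphi_q$ at them tend to zero, so $D\Phi_q(\bar u)[D]=o(1)$. Also $D\Phi_q(\bar u)[\bar u]=O(1)$, because its singular values are $\sigma\varphi_q'(\sigma)\le1$.

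The derivative of $\Phi_q(u)$ along $\xi$ is

$$\dot Z=s^{-1}D\Phi_q(\bar u)\big[D-\langle\bar u,D\rangle\bar u\big]=O(1).$$

The operator $D\Phi_q(\bar u)$ is self-adjoint, being the Hessian of $\Psi_q$. Moving it onto $D$ gives $\langle D,\dot Z\rangle=o(1)$. Since $L\xi=\Pi_{\bar x}B_q^\top\dot Z-\mu\xi$, we obtain

$$|L\xi|=O(1),\qquad\langle\xi,L\xi\rangle=-\mu+o(1).$$

By (11), $\langle\xi,S\xi\rangle=-\mu+o(1)$. This is negative because $\mu\ge s$ is bounded away from zero. ∎

Call a zero of $v$ *bad* if its profile has $k(k+1)/2>\nu+1$. By Lemma 3.3(c), every other zero gives a $\delta$-terminal matrix. Part (b), linearized at a zero, gives

$$2\langle S\xi,L\xi\rangle\ge|L\xi|^2\ge c|\xi|^2.\tag{12}$$

Along $\dot\xi=-L\xi$, the form $\langle\xi,S\xi\rangle$ thus decreases at rate at least $c|\xi|^2$. If it starts negative, its magnitude grows exponentially. Hence $-L$ has an eigenvalue with positive real part at every bad zero. At a local minimum of $E$, (12) forces $S\succ0$, and the zero is a sink.

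### A.5 Proof of Theorem 3.5

By the Morse–Bott lemma [17], near the limiting minimizer there are smooth coordinates $(b,y)\in\mathbb R^\nu\times\mathbb R^N$ in which $f=f_{\min}+\frac12|y|^2$. Countably many such charts cover all Morse–Bott minimizers of nullity $\nu$.

In a chart, $\nabla f=B(b,y)y$, where $B=(\partial y/\partial W)^\top$ is smooth and injective. At $y=0$, the operator $BB^\top$ is the Hessian.

Write $y=\rho x$ with $|x|=1$. Replace the time $\tau$ of (2) by $\theta$, where $d\theta=d\tau/\rho$. The flow becomes

$$x'=-v(x),\qquad\rho'=-\mu\rho,\qquad b'=-\rho\,\frac{\partial b}{\partial W}\,\Phi_q(u),\tag{13}$$

with $v,\mu,u$ evaluated for $B=B(b,\rho x)$. This vector field extends smoothly across $\rho=0$.

*Convergence.* The rate $\mu$ is bounded above and below by positive constants. So $\theta\to\infty$ and $\rho$ decays exponentially in $\theta$. It follows that $T<\infty$ and that $b$ converges exponentially to some $\bar b$. Also $d\rho/d\tau=-\mu$, which is the speed used in Remark 3.10.

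From now on, let $v$ and $E$ belong to $B(\bar b,0)$. Then $x'=-v(x)+O(e^{-c\theta})$, and Proposition A.2(b) gives

$$\frac{d}{d\theta}E(x)\le-\tfrac12|v(x)|^2+O(e^{-c\theta}).$$

Thus $\int|v(x)|^2d\theta<\infty$. The integrand is uniformly continuous, so $v(x)\to0$. As $v$ has finitely many zeros, $x$ converges to one of them, $\bar x$. The normalized gradient converges to $u(\bar x)$.

*Bad limits form a null set.* We use the center-stable manifold theorem [18, Thm. III.7] in the following form. Suppose a smooth local diffeomorphism has a fixed point at which its derivative has an eigenvalue of modulus greater than one. Then the fixed point has a neighborhood such that all points whose forward orbits remain in it lie on a $C^1$ submanifold of positive codimension.

At an equilibrium $(\bar b,0,\bar x)$, the linearization of (13) preserves the $x$-directions and acts on them by $-L$. If $\bar x$ is bad, the theorem therefore applies to the time-one map. By the Lindelöf property, countably many of the resulting neighborhoods cover all bad equilibria.

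A trajectory with a bad limit eventually stays in one of these neighborhoods. At some rational time $\tau<T$, it consequently lies in one of countably many null sets. Here we use that $(b,\rho,x)$ are smooth coordinates for $\rho>0$. The map $W_0\mapsto W(\tau)$ is a diffeomorphism on its domain, so the set of such $W_0$ is null.

*Constant learning rate.* The steps of (1) have norm at most $\eta\sqrt n$. Hence $M_t-\nabla f(W_t)=O(\eta)$ for $\eta t\le\tau_2$. The field (2) is Lipschitz near the compact arc $W([0,\tau_2])$. Grönwall's inequality gives $W_t=W(\eta t)+O(\eta)$, and the last claim follows. ∎

### A.6 Proof of Theorem 3.6

In this proof, constants may depend on $B,q,\beta$ but not on $\gamma$. Let $W^*$ be a minimizer, and put $y_t=B^\top(W_t-W^*)$. Then $\nabla f(W_t)=By_t$ and $M_t=Bm_t$, where

$$y_{t+1}=y_t-\gamma g(m_t),\qquad m_{t+1}=\beta m_t+(1-\beta)y_{t+1},\qquad g(m)=|Bm|\,B^\top\Phi_q\!\left(\frac{Bm}{|Bm|}\right).$$

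Set $x=y/|y|$ and $e=(m-y)/|y|$, so that $e_0=0$. With $\Delta=x-\gamma g(x+e)$, homogeneity of $g$ gives

$$x^+=\frac{\Delta}{|\Delta|}=x-\gamma s\,v(x)+\gamma R_1,\qquad e^+=\frac{\beta\,(e+\gamma g(x+e))}{|\Delta|}=\beta e+\gamma R_2.\tag{14}$$

Here $R_1,R_2$ are smooth in $(x,e,\gamma)$ for $|e|\le\frac12$ and small $\gamma$, and $R_1(x,0,0)=0$.

By induction, $|e_t|\le C\gamma$. Since $\langle x,g(x)\rangle=s\mu\ge s^2$, we get $|y_{t+1}|\le(1-c\gamma)|y_t|$. So $W_t$ converges linearly to a minimizer.

For two orbits, denote differences by a tilde. Then

$$|\tilde R_1|\le C\gamma|\tilde x|+C|\tilde e|,\qquad|\tilde R_2|\le C(|\tilde x|+|\tilde e|).\tag{15}$$

Take $C_1$ large compared with $C/(1-\beta)$, and then $\gamma$ small. Induction in (14) gives

$$|\tilde e_t|\le C_1\gamma|\tilde x_t|,\qquad|\tilde x_{t+1}|\ge(1-C_2\gamma)|\tilde x_t|.\tag{16}$$

In particular, $x_0\mapsto x_t$ is injective with a Lipschitz inverse.

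*Step 1: each orbit settles near one zero.* Fix a small $r$ such that the closed $r$-balls around the zeros of $v$ are disjoint. We have

$$E(x_{t+1})\le E(x_t)-c\gamma|v(x_t)|^2+C\gamma^2.$$

Crossing the annulus between radii $r/2$ and $r$ therefore lowers $E$ by at least some $c_1>0$, independent of small $\gamma$. Choose $r'<r/2$ so that, on each $r'$-ball, $E$ differs from its value at the center by less than $c_1/4$.

For small $\gamma$, every step taken outside the $r'$-balls lowers $E$ by a fixed multiple of $\gamma$. The orbit thus keeps returning to these balls. If it leaves the surrounding $r$-ball between two visits, the next $r'$-ball has a center with strictly smaller $E$. This can happen only finitely often. So the orbit eventually stays in the $r$-ball of one zero $\bar x$.

*Step 2: comparison of orbits in that ball.* Use the chart $\xi=\Pi_{\bar x}x$, and put $\bar s=s(\bar x)$. By (14) and (15),

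$$\big|\tilde\xi^+-\tilde\xi+\gamma\bar sL\tilde\xi\big|\le C\gamma\big((r+\gamma)|\tilde\xi|+|\tilde e|\big),\qquad|\tilde e^+|\le(\beta+C\gamma)|\tilde e|+C\gamma|\tilde\xi|.$$

Define $Q=\langle\tilde\xi,S\tilde\xi\rangle+|\tilde e|^2$. Apply (12), and absorb the cross term $C\gamma|\tilde\xi||\tilde e|$ by Young's inequality. For small $r$ and $\gamma$, this gives

$$Q^+-Q\le-c\gamma\big(|\tilde\xi|^2+|\tilde e|^2\big)\le-c'\gamma|Q|.\tag{17}$$

Suppose both orbits remain in the ball. A negative value of $Q$ would grow geometrically in magnitude, which is impossible. Hence $Q\ge0$ throughout. By (17), $Q$ and the differences then decay geometrically.

The orbit started at $(\bar x,0)$ has $x_t=\bar x$ and $e_t$ parallel to $\bar x$. Comparing with it shows that $M_t/|M_t|\to u(\bar x)$ geometrically.

*Step 3: bad zeros attract a null set.* Let $\bar x$ be bad, and let $\xi_-$ satisfy $\langle\xi_-,S\xi_-\rangle<0$. Fix $t$. Consider the compact set of positions $\xi_t$ of those orbits that stay in the ball from time $t$ onward. By $Q\ge0$ and (16), any two of them satisfy

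$$\langle\tilde\xi,S\tilde\xi\rangle\ge-C\gamma^2|\tilde\xi|^2.$$

For small $\gamma$, the set therefore meets each line parallel to $\xi_-$ in at most one point. By Fubini's theorem it is null. Its preimage under $x_0\mapsto x_t$ is null as well.

Take the union over $t$ and over the bad zeros. Since $W_0\mapsto y_0$ is affine and onto, the corresponding set of $W_0$ is null. ∎

### A.7 Proof of Theorem 3.7

Let $A=\operatorname{diag}(I_k,0)\in\mathbb R^{m\times n}$. Let $\mathcal T$ be the tangent space at $A$ to the rank-$k$ matrices, and let $\mathcal F=\{\operatorname{diag}(X,0):X=X^\top\in\mathbb R^{k\times k}\}$. Both spaces contain $A$.

By the two inequalities in (4), a generic $(N-1)$-dimensional subspace $\mathcal R\subset A^\perp$ satisfies

$$\mathcal R\cap\mathcal F=\{0\},\qquad\mathcal R+\mathcal T=\mathbb R^{m\times n}.$$

Let the columns of $C$ be an orthonormal basis of $\mathcal R$. For large $R$, consider any $B$ within distance $1/R$ of $[A,\ RC]$.

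Let $x=(x_1,x')$ minimize $\|Bx\|_*$ on the unit sphere, with $x_1\ge0$. The first-order condition gives $Z\in\partial\|Bx\|_*$ with $B^\top Z=\|Bx\|_*\,x$. Thus $(Bx/|Bx|,Z)$ is a profile. We claim that $Bx\to A$ and $Z\to A$ as $R\to\infty$.

Comparison with the first basis vector gives $\|Bx\|_*\le k+o(1)$. Hence $x'=O(1/R)$ and $x_1\to1$. Every limit point $D$ of $Bx$ lies in $A+\mathcal R$ and satisfies $\|D\|_*\le k=\langle A,D\rangle$. Equality in the duality between the nuclear and spectral norms forces $D\in\mathcal F$. So $D=A$.

The first-order condition also gives $C^\top Z\to0$. Every limit point of $Z$ lies in $\partial\|A\|_*$, so it has the form $A+Y$ with $Y\in\mathcal T^\perp$. Then $Y$ is orthogonal to $\mathcal R+\mathcal T$, so $Y=0$. This proves the claim.

For large $R$, it follows that $\operatorname{rank}Bx\ge k$ and that $Z$ has at most $k$ singular values equal to one. Hence every global minimizer has $\operatorname{rank}Bx=k$.

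Fix such an $R$. By Lemma 3.3, the regular Hessians arising from this ball of matrices $B$ contain a nonempty open set. Fix one of them. As $q\to\infty$, $E$ converges uniformly to $\|Bx\|_*$. For large $q$, a global minimizer of $E$ is therefore a zero of $v$ attached to a rank-$k$ profile.

At this zero $S\succ0$. For a quadratic loss, the flow on the sphere is $x'=-v(x)$, and the zero attracts an open set by (12). For the iteration, the form $Q$ in (17) is positive definite and decreasing, which gives the same conclusion. ∎

### A.8 Proof of Corollary 3.8

The assumption and (4) give $k<n$. By (5), Lemma 3.3(c) and Lemma A.1(iii),

$$c_0/2\le a^q\sigma_n(\bar u)\le\Lambda(1-c_0)+\delta.$$

Together with $n^{-1/2}\le\sigma_1(\bar u)\le1$, this gives full rank and the stated condition number. Moreover,

$$\|\Phi_q(\bar u)-\operatorname{polar}(\bar u)\|_2=1-\sigma_n(\Phi_q(\bar u))\ge1-z_n-\delta\ge c_0/2.$$

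If $\nu=0$, then $k=1$, $\langle Z,G\rangle=1$ and $Z=\lambda H^{-1}G$. The Kantorovich inequality gives

$$1+(n-1)z_n^2\le|Z|^2=\frac{\langle G,H^{-2}G\rangle}{\langle G,H^{-1}G\rangle^2}\le\frac{(\kappa+1)^2}{4\kappa}.$$

Thus $z_n\le(\kappa-1)/\big(2\sqrt{\kappa(n-1)}\big)$, which proves (6). ∎
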